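# Sparsest Stabilizing Feedback Patterns for Switched Linear Systems with at Least Two Modes, to Within One Link

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how few nonzero feedback gains stabilize almost every realization of a structured switched linear continuous-time system. Each gain is constant, acts in one mode, and may join any two state variables. The gains and a periodic switching signal are chosen for the realization at hand. Let $\kappa$ be the larger of the optimal values of the structural minimum controllability problem and of its dual. We prove that at least $\kappa$ gains are necessary and that, with two or more modes, $\kappa+2$ suffice to attain any decay rate. Each of the values $\kappa$, $\kappa+1$ and $\kappa+2$ occurs. A sharper lower bound gives, for two or more modes, a polynomial-time algorithm that uses at most one gain more than the minimum. With a single mode, the minimum is not bounded by any function of $\kappa$.

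## I. Introduction

Structural systems theory asks which control properties follow from the location of the nonzero parameters. For switched linear systems, structural controllability was characterized in [1], with a complete proof in [2]. Pequito and Pappas [3] showed that the fewest actuated state variables ensuring it can be found in polynomial time. They closed by asking for the sparsest feedback patterns that ensure stabilizability. Later work treats sensor placement [4] and ensembles [5], but to our knowledge their question has remained open. We answer it to within one link, and we show that the solution of their placement problem and of its dual determines the answer to within two links, and no better.

For time-invariant systems, the closest result is [6], where the sparsest patterns without structurally fixed modes are found in polynomial time. With costs on the links the problem is NP-hard [7]. These results rely on *dynamic* compensators. Constant gains are much more restrictive: generic stabilization of $n$ states by static output feedback requires a gain matrix with at least $n$ entries [8], and the pattern of a Hurwitz matrix must have families of disjoint cycles of every total length up to $n$ [9].

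For switched systems, the standard way to obtain a stabilizing periodic signal is to make a convex combination of the closed-loop modes Hurwitz [10], [11]. This method inherits the obstructions of [9]. Arbitrarily fast stabilization was recently characterized in [12] for discrete-time systems under arbitrary switching, with no sparsity constraint on the gains. Our setting is closer in spirit to Brockett's question on stabilization by memoryless time-varying gains [13], although here only the mode varies with time.

This paper makes four contributions: (*i*) a lower bound on the number of feedback links, computable by bipartite matching; (*ii*) a graph-theoretic condition under which a feedback pattern attains every decay rate for almost every realization; (*iii*) for two or more modes, a polynomial-time design that satisfies this condition and exceeds the lower bound by at most one link; and (*iv*) examples showing that the bounds cannot be improved and that a second mode is essential. In particular, with at least two modes, two constant gains stabilize almost every strongly connected system of full generic row and column rank, whatever its dimension.

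Section II states the problem, and Section III collects terminology and known facts. Section IV contains the results and their proofs. Section V gives examples, and Section VI lists what remains open.

## II. Problem Statement

Consider the system

$$\dot x(t)=A_{\sigma(t)}x(t)+u(t),\qquad u(t)=K_{\sigma(t)}x(t),\tag{1}$$

where $x(t)\in\mathbb R^n$ and $\sigma(t)\in\{1,\dots,m\}$. The closed-loop modes are $M_i=A_i+K_i$.

An *edge* is a triple $(i,a,b)$ with *mode* $i$, *tail* $a$ and *head* $b$, where $a,b\in\{1,\dots,n\}$ are states. It stands for entry $(b,a)$ of the $i$th matrix, and it is a *loop* if $a=b$. A *pattern* is a set of edges. A *realization* of a pattern is an $m$-tuple of matrices whose entries outside the pattern vanish. As in [1], [3], the remaining entries are independent parameters.

The plant $(A_1,\dots,A_m)$ realizes a given pattern $E$. The gains $(K_1,\dots,K_m)$ realize a pattern $L$ to be designed, whose edges are called *links*. Any edge may be a link, including an edge of $E$.

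A *product* of *duration* $T$ is a matrix

$$\Phi=e^{t_rM_{i_r}}\cdots e^{t_1M_{i_1}},\qquad t_k\ge0,\quad t_1+\dots+t_r=T.$$

For $T>0$, the corresponding periodic signal makes (1) exponentially stable if and only if the spectral radius satisfies $\rho(\Phi)<1$. If $\rho(\Phi)<e^{-\eta T}$, then $\|x(t)\|\le Ce^{-\eta t}\|x(0)\|$ for some $C$.

**Definition 1.** The pattern $L$ is *stabilizing* if, for almost every realization of $E$, there are gains realizing $L$ and a product with $\rho(\Phi)<1$. It is *rapidly stabilizing* if, for almost every realization of $E$ and every $\eta>0$, there are such gains and a product of duration $T>0$ with $\rho(\Phi)<e^{-\eta T}$. ◇

The problem we address is the following.

$\mathcal P$: Given $E$, find a stabilizing pattern $L$ with the fewest links. ○

We denote the minimum by $\ell^*(E)$. The $n$ loops of mode 1 are rapidly stabilizing, as one sees by taking $K_1=-\gamma I$ and $\sigma\equiv1$. Hence $\ell^*(E)\le n$.

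## III. Preliminaries and Terminology

We view a pattern as a directed multigraph on the states. A strongly connected component (SCC) is a *source* if no edge enters it from outside, and a *sink* if no edge leaves it.

The edge $(i,a,b)$ occupies the *out-slot* $(i,a)$ and the *in-slot* $(i,b)$. An *in-matching* is a set of edges with distinct heads and distinct out-slots, and it *covers* its heads. An *out-matching* is a set of edges with distinct tails and distinct in-slots, and it covers its tails. Either is *perfect* if it covers all states.

By expanding minors, a set of rows of $[A_1,\dots,A_m]$ is linearly independent for some realization, and then for almost every one, if and only if an in-matching covers it. The same holds for out-matchings and the columns of the vertical stack $[A_1;\dots;A_m]$. We call a pattern *well-connected* if it is strongly connected and has both a perfect in-matching and a perfect out-matching.

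An *actuator set* is a set $H$ of states that meets every source SCC and whose complement is covered by an in-matching. A *sensor set* is defined in the same way with sink SCCs and out-matchings. Let $c_{\rm in}(E)$ and $c_{\rm out}(E)$ be their minimum sizes. Thus $c_{\rm in}(E)$ is the optimal value of the structural minimum controllability problem of [3], and $c_{\rm out}(E)$ is that of the transposed system.

**Lemma 1** ([3]). *A minimum actuator set, and hence by transposition a minimum sensor set, can be found in polynomial time by bipartite matching.* ◇

Our bounds involve the quantities

$$\kappa(E)=\max\{c_{\rm in}(E),c_{\rm out}(E)\},\qquad \mu(E)=\min\Big\{n,\ 1+\min_f\kappa(E\cup\{f\})\Big\},$$

where $f$ ranges over all $mn$ loops. Adding a loop cannot increase $\kappa$. It lowers $\kappa$ by at most one, because its state can be added to an actuator or sensor set instead. Since also $\kappa(E)\le n$,

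$$\kappa(E)\le\mu(E)\le\kappa(E)+1.\tag{2}$$

A matrix is *Metzler* if its off-diagonal entries are nonnegative.

**Lemma 2.** *If all $M_i$ are Metzler and there is an index $a$ with $[M_i]_{aa}\ge0$ for all $i$, then every product has spectral radius at least one.* ◇

**Proof:** Each factor is a nonnegative matrix whose $(a,a)$ entry is at least one. The same is then true of all powers of the product. ∎

Finally, we use Krener's accessibility theorem, applied to the vector fields $X\mapsto M_iX$ on $GL_n(\mathbb R)$.

**Lemma 3** ([14]). *Suppose that the Lie algebra generated by $M_1,\dots,M_m$ is the algebra $\mathfrak{gl}_n(\mathbb R)$ of all matrices. Then, for every $\varepsilon>0$, the set of products of duration at most $\varepsilon$ has nonempty interior in $\mathbb R^{n\times n}$.* ◇

## IV. Main Results

We first prove the lower bound (Theorem 1) and then a sufficient condition for rapid stabilization (Theorem 2). Algorithm 1 meets this condition with at most one surplus link (Theorem 3). Last, we show that the bounds are sharp (Theorem 4).

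### A. The lower bound

**Lemma 4.** *Let $L$ be stabilizing for $E$.*

*(a) Every SCC of $E\cup L$ contains a loop of $L$.*

*(b) If $|L|<n$, then $L$ contains a loop $f$ such that the heads of $L\setminus\{f\}$ form an actuator set of $E\cup\{f\}$, and the tails of $L\setminus\{f\}$ form a sensor set of $E\cup\{f\}$.* ◇

**Proof:** The realizations with positive parameters have positive measure. Fix one of them that admits gains and a product with $\rho(\Phi)<1$. The matrices $M_i$ are simultaneously block triangular along the SCCs of $E\cup L$. For each such SCC $C$, the block $\Phi_C$ is therefore the corresponding product for the blocks $[M_i]_C$, and $\rho(\Phi_C)<1$.

(a) If $C$ contains no loop of $L$, then every $[M_i]_C$ has nonnegative trace. This gives $\det\Phi_C\ge1$, a contradiction.

(b) By (a) and $|L|<n$, some SCC $C$ has at least two states. Let $f$ be a loop of $L$ in $C$, and let $H$ be the set of heads of $L\setminus\{f\}$.

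The matrix $[M_1,\dots,M_m]$ has full row rank, since a left null vector would be fixed by $\Phi$. Its rows outside $H$ involve only edges of $E\cup\{f\}$. Hence an in-matching of $E\cup\{f\}$ covers them.

Suppose that a source SCC $N$ of $E\cup\{f\}$ misses $H$. Then no link other than $f$ has its head in $N$, so $N$ is also an SCC of $E\cup L$. By (a) it contains $f$, so $N=C$. The blocks $[M_i]_C$ are then Metzler, with nonnegative diagonal entries except at the state of $f$. As $|C|\ge2$, Lemma 2 gives $\rho(\Phi_C)\ge1$, a contradiction.

Thus $H$ is an actuator set. The statement about tails follows by transposition. ∎

**Theorem 1.** *For every $m\ge1$ and every $E$, we have $\ell^*(E)\ge\mu(E)\ge\kappa(E)$.* ◇

**Proof:** If $L$ is stabilizing and $|L|<n$, Lemma 4(b) gives $\kappa(E\cup\{f\})\le|L|-1$. The second inequality is part of (2). ∎

**Remark 1.** The bound $\kappa$ also holds for dynamic, nonlinear or time-varying controllers, with any switching rule. We only require that they measure the tails of $L$, actuate its heads, and apply zero input as long as all measurements have been zero.

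Indeed, take a realization with positive parameters. If the heads are not an actuator set, then either a source SCC evolves autonomously with nonnegative matrices, or a nonzero linear function of the state is conserved. If the tails are not a sensor set, there is an unobserved trajectory that does not decay. It is either nonnegative and supported on a sink SCC, or constant and in $\bigcap_i\ker A_i$. ◇

### B. A sufficient condition

**Theorem 2.** *The pattern $L$ is rapidly stabilizing for $E$ if the following conditions hold:*

*(i) $E\cup L$ is well-connected;*

*(ii) $L$ contains a loop;*

*(iii) there are states $a\ne b$ and modes $i\ne j$ with $(j,a,b)\in E\cup L$ and $(i,b,a)\in L$.* ◇

The loop in (ii) contracts volume. The link in (iii) allows the switching signal to spread this contraction evenly over all directions. The proof needs two lemmas.

**Lemma 5.** *Let $n\ge2$. Suppose that a well-connected pattern contains a loop and has edges in at least two modes. Then its real realizations outside a proper algebraic set generate $\mathfrak{gl}_n(\mathbb R)$.* ◇

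**Proof:** Let $\theta=(\theta_f)$ be the parameters, indexed by the edges. Let $M_1,\dots,M_m$ be the realization, and put $M=\sum_iM_i$. Iterated brackets have entries in $\mathbb Z[\theta]$, so it suffices to find one complex $\theta$ for which the $M_i$ generate $\mathfrak{gl}_n(\mathbb C)$. In this proof, *invariant* means invariant under all $M_i$.

*Step 1. If the $\theta_f$ are algebraically independent over $\mathbb Q$, then $M$ is not nilpotent on any nonzero invariant subspace.*

Let $U(\theta)$ be the largest invariant subspace of $\ker M^n$. It is the common kernel of the matrices $M^nw$, where $w$ ranges over the words of length less than $n$ in the $M_i$. Its dimension is minimal on a nonempty Zariski-open set $\Omega$, which contains all algebraically independent points. For every word $w$, the function $t_w(\theta)=\operatorname{tr}(w|_{U(\theta)})$ is rational and regular on $\Omega$. We show that it is constant.

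Fix an edge $f=(i,a,b)$, and let $G(s)=e_a^\top(sI-M)^{-1}e_b$, where $e_a,e_b$ are unit vectors. There is a path from $b$ to $a$, so $G\not\equiv0$ for all $\theta$ in a dense subset of $\Omega$. Fix such a $\theta$ and add $\gamma\in\mathbb C$ to $\theta_f$. This replaces $M$ by $M_\gamma=M+\gamma e_be_a^\top$.

Choose a circle centered at $0$ that avoids the eigenvalues of $M$ and the zeros of $G$. For large $|\gamma|$, the function $\gamma/(1-\gamma G(s))$ is uniformly bounded on this circle. For $x\in\ker M_\gamma^n$, the Sherman–Morrison formula gives

$$\gamma x_a=\frac{1}{2\pi\mathrm i}\oint\gamma\,e_a^\top(sI-M_\gamma)^{-1}x\,ds=\frac{1}{2\pi\mathrm i}\oint\frac{\gamma\,e_a^\top(sI-M)^{-1}x}{1-\gamma G(s)}\,ds .$$

Hence $|\gamma x_a|\le C\|x\|$, with $C$ independent of $\gamma$. So the restrictions of all modes to $U$ have bounded norm as $\gamma\to\infty$. Their norms are also bounded when $\gamma$ is bounded. Thus $t_w$ is a bounded rational function of $\gamma$, and is therefore constant in $\gamma$.

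It follows that all partial derivatives of $t_w$ vanish, so $t_w$ is constant. It is also homogeneous of degree equal to the length of $w$. Hence $t_w=0$ for every nonempty word. Every linear combination of nonempty words is then nilpotent on $U$, because all its powers have trace zero. If $U\ne0$, Engel's theorem [15] gives a common null vector of the $M_i$. For algebraically independent parameters, the perfect out-matching excludes this.

The same conclusion holds for the transposed matrices, by the perfect in-matching.

*Step 2. Let the $\theta_f$ be algebraically independent. For an edge $f$, let $F_f\subset\mathbb C$ be the algebraic closure of the field generated by the other parameters. Then the nonzero eigenvalues of $M$ are simple and conjugate over $F_f(\theta_f)$.*

We first show that $D(\theta)=\det(I-M)$ is irreducible, by the classical argument for generic determinants [16]. Its monomials correspond to the families of vertex-disjoint cycles, and its constant term is $1$. Suppose that $D=D_1D_2$. Since $D$ has degree one in each variable, the factors involve disjoint sets of variables. The monomials of $D$ are then exactly the products of a monomial of $D_1$ and a monomial of $D_2$, and both factors have a nonzero constant term.

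Consequently, all variables of a cycle belong to one factor. Two cycles with a common vertex belong to the same factor, since their product is not a monomial of $D$. By strong connectivity, all variables belong to one factor.

The substitution $\theta\mapsto z\theta$ is an automorphism of $\mathbb Q[\theta,z,z^{-1}]$, and $z$ does not divide $D(z\theta)$. Hence

$$\det(I-zM)=D(z\theta)=p_0(z)+\theta_f\,p_1(z)$$

is irreducible in $\mathbb Q[\theta,z]$. Here $p_0$ and $p_1\neq0$ do not involve $\theta_f$. By Gauss's lemma they are coprime over the field of the other parameters, and hence over $F_f$. So $p_0+\theta_fp_1$ is irreducible in $F_f[\theta_f,z]$, and therefore in $F_f(\theta_f)[z]$. Its roots are the reciprocals of the nonzero eigenvalues of $M$.

*Step 3. There are algebraically independent parameters for which some eigenvalue $\lambda_1$ of $M$ is not a rational combination of the other eigenvalues.*

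Fix algebraically independent values for all parameters except that of one loop, which we call $\gamma$. On some ray $\gamma>\gamma_0$, the eigenvalues are analytic functions of $\gamma$. By Gershgorin's theorem, one of them is $\lambda_1=\gamma+O(1)$ and the others are bounded. Each rational relation expressing $\lambda_1$ through the others therefore holds for at most countably many $\gamma$. Choose $\gamma$ outside all these sets and transcendental over the other parameters. We keep this $\theta$ from now on.

*Step 4. The only nonzero invariant subspace is $\mathbb C^n$.*

By Step 1, a minimal nonzero invariant subspace contains the eigenline of some nonzero eigenvalue of $M$. Field automorphisms of $\mathbb C$ that fix $\theta$ permute the minimal invariant subspaces. By Step 2, the eigenline of every nonzero eigenvalue $\lambda$ thus lies in a minimal invariant subspace $W_\lambda$. This subspace is unique, since distinct minimal invariant subspaces intersect trivially.

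Fix a mode $i$, and choose an edge $f$ of another mode. The number $\operatorname{tr}(M_i|_{W_\lambda})$ is a sum of eigenvalues of $M_i$, so it lies in $F_f$. By Step 2, the automorphisms that fix $F_f(\theta_f)$ permute the $W_\lambda$ transitively. Hence this trace does not depend on $\lambda$. Summing over $i$, neither does $\operatorname{tr}(M|_{W_\lambda})$.

If $W_\lambda\ne W_{\lambda_1}$ for some $\lambda$, the equality of these two traces contradicts Step 3. So all $W_\lambda$ equal one subspace $W$, and $M$ is nilpotent on $\mathbb C^n/W$. The transposed form of Step 1, applied to the annihilator of $W$, gives $W=\mathbb C^n$.

*Step 5. The Lie algebra $\mathfrak g$ generated by the $M_i$ is $\mathfrak{gl}_n(\mathbb C)$.*

Write $\mathbb C^n=\mathbb Cv\oplus V'$, where $Mv=\lambda_1v$ and $V'$ is the sum of the other generalized eigenspaces. Split the space of matrices into the block-diagonal ones, $\operatorname{Hom}(\mathbb Cv,V')$ and $\operatorname{Hom}(V',\mathbb Cv)$. By Step 3, the map $X\mapsto[M,X]$ has pairwise disjoint spectra on these three parts. It preserves $\mathfrak g$, so $\mathfrak g$ splits accordingly as $\mathfrak g_0\oplus\mathfrak g_-\oplus\mathfrak g_+$.

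The subspace $\mathbb Cv+\mathfrak g_-v$ is clearly preserved by $\mathfrak g_-$ and $\mathfrak g_+$. It is preserved by $\mathfrak g_0$ because $XYv=[X,Y]v+YXv$ for $X\in\mathfrak g_0$ and $Y\in\mathfrak g_-$. By Step 4 it equals $\mathbb C^n$, so $\mathfrak g_-=\operatorname{Hom}(\mathbb Cv,V')$. By transposition, $\mathfrak g_+=\operatorname{Hom}(V',\mathbb Cv)$. These two spaces generate all traceless matrices. Finally, $\operatorname{tr}M\ne0$ by Step 3. ∎

The next lemma converts contraction of volume into stability. That mixing can equalize growth rates at the value $\operatorname{tr}/n$ is familiar from vibrational control and stabilization by rotation [17], [18]. The argument with flags is adapted from the theory of semigroup actions of San Martin and Tonelli [19], and we give it in full.

Call a real matrix *twisting* if it has one eigenvalue at distance less than $1/5$ from $-2$, one at distance less than $1/5$ from $-1/2$, and the remaining $n-2$ at distance less than $1/5$ from $1$. This is an open condition.

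**Lemma 6.** *Suppose that $M_1,\dots,M_m$ generate $\mathfrak{gl}_n(\mathbb R)$, that some product is twisting, and that $\operatorname{tr}M_i<-n\eta$ for some $i$. Then some product of duration $T>0$ has $\rho(\Phi)<e^{-\eta T}$.* ◇

**Proof:** Let $\mathcal S$ be the semigroup of all products, and let $\mathcal S^\circ$ be its interior. Multiplication by an element of $\mathcal S$, on either side, maps $\mathcal S^\circ$ into itself. By Lemma 3, $\mathcal S^\circ$ accumulates at $I$, so it is dense in $\mathcal S$. Shrinking the durations joins each product to $I$ within $\mathcal S$. Hence any $g,h\in\mathcal S^\circ$ are both joined to $gh$ within $\mathcal S^\circ$, and $\mathcal S^\circ$ is connected. We order eigenvalues so that $|\lambda_1|\ge\dots\ge|\lambda_n|$.

Call a matrix *split* if it is diagonalizable over $\mathbb R$ with positive eigenvalues. We use the following fact.

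(R) *Every invertible real matrix is a limit of real matrices that have the same eigenvalue moduli and have a split power.*

To prove (R), write the matrix in a real basis as a direct sum of companion matrices. In each block, move the roots slightly along their circles about $0$, respecting conjugation, until they are distinct and their arguments lie in $\pi\mathbb Q$.

*Step 1. For each $k<n$, some split $h\in\mathcal S^\circ$ has $\lambda_k(h)=\lambda_{k+1}(h)$.*

By (R), it suffices to find an element of $\mathcal S^\circ$ with $|\lambda_k|=|\lambda_{k+1}|$. If there is none, then $\pi(g)=\lambda_1(g)\cdots\lambda_k(g)$ is a real, continuous and nowhere zero function on $\mathcal S^\circ$. Since $\pi(g^2)=\pi(g)^2$, connectedness makes it positive everywhere.

By density, $\mathcal S^\circ$ contains a twisting $g$. Its eigenvalue $\lambda_1$ is real and negative. The eigenvalues $\lambda_2,\dots,\lambda_k$ lie near $1$ and are closed under conjugation, so their product is positive. Hence $\pi(g)<0$, a contradiction.

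*Step 2. Reordering an eigenbasis.*

The *flag* of an ordered basis $v_1,\dots,v_n$ is the chain of subspaces $\operatorname{span}(v_1,\dots,v_k)$. Let $\mathcal D$ be the set of flags $X$ such that $X\in\mathcal SY$ for every flag $Y$. Clearly $\mathcal S\mathcal D\subseteq\mathcal D$.

We claim that $X\in\mathcal D$ whenever $X$ is the flag of an eigenbasis of a split $h\in\mathcal S^\circ$, ordered by nonincreasing eigenvalues. Perturbing the eigenvalues within $\mathcal S^\circ$, we may assume that they are strictly decreasing. In this basis, $h^NQh^{-N}\to I$ for every unit lower triangular $Q$. Thus $h^NZ\to X$ for all flags $Z$ in the dense set $\{QX\}$.

For any flag $Y$, the set $\mathcal S^\circ Y$ is open, so it contains such a $Z$. The set $\{g^{-1}X:g\in\mathcal S^\circ\}$ is open and contains $h^{-1}X=X$, so it contains some $h^NZ$. Therefore $X\in\mathcal SY$, which proves the claim.

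A *$k$-pencil* is the set of all flags that agree with a given flag except possibly in dimension $k$. For the matrix $h$ of Step 1, any basis of $\operatorname{span}(v_k,v_{k+1})$ can replace $v_k,v_{k+1}$. So $\mathcal D$ contains a whole $k$-pencil $\Pi$. Given $X\in\mathcal D$, choose $g\in\mathcal S$ that maps a member of $\Pi$ to $X$. Then $g\Pi\subseteq\mathcal D$ is the $k$-pencil through $X$.

In particular, exchanging two adjacent basis vectors preserves membership in $\mathcal D$. Hence every ordering of an eigenbasis of a split element of $\mathcal S^\circ$ gives a flag in $\mathcal D$.

*Step 3. Equalizing the rates.*

By Lemma 3, there is a nonempty open set of products $ge^{M_i}$ in which $g$ has duration at most $\varepsilon$. For small $\varepsilon$, each of them has determinant less than $e^{-n\eta T'}$, where $T'\in[1,1+\varepsilon]$ is its duration. By (R), we obtain a split $h\in\mathcal S^\circ$ of duration $T_h>0$ with $\det h<e^{-n\eta T_h}$.

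Let $X_0,\dots,X_{n-1}$ be the flags of the $n$ cyclic shifts of an eigenbasis of $h$, and put $X_n=X_0$. By Step 2, there are $g_r\in\mathcal S$ with $g_rX_r=X_{r+1}$. Set

$$\Phi_N=g_{n-1}h^N\cdots g_1h^N\,g_0h^N .$$

The matrix of $g_r$, from the $r$th shifted basis to the next, is upper triangular. The matrix $h^N$ is diagonal in each of these bases, and over the $n$ shifts each eigenvector occupies each position once. So $\Phi_N$ is triangular with diagonal entries $c_k(\det h)^N$, where the $c_k$ do not depend on $N$. Its duration is $nNT_h$ plus a constant. The conclusion follows for large $N$. ∎

**Proof of Theorem 2:** Lemma 5 applies to $E\cup L$, and the map $(A,K)\mapsto A+K$ is onto the realizations of $E\cup L$. Hence, for almost every plant, the gains for which the $M_i$ generate $\mathfrak{gl}_n(\mathbb R)$ are dense. Fix such a plant with all parameters nonzero, and fix $\eta>0$.

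Choose the gains so that $w=[M_j]_{ba}\ne0$. By (ii), we can also make the trace of some mode less than $-n\eta$. Now change the gain of the link $(i,b,a)$ so that $M_i$ becomes

$$M_i(\tau)=M_i-\frac{9}{2w\tau^3}\,e_ae_b^\top,\qquad\tau>0 .$$

This changes no trace. Let $D_\tau$ be the diagonal matrix with $\tau$ in position $a$ and $1$ elsewhere. Let $p$ be the vector $M_je_a$ with its $a$th entry set to zero, so that $p_b=w$. As $\tau\to0$,

$$\tau D_\tau M_jD_\tau^{-1}\to pe_a^\top,\qquad \tau^2D_\tau M_i(\tau)D_\tau^{-1}\to-\frac9{2w}e_ae_b^\top .$$

Both limits have square zero. Therefore

$$D_\tau\,e^{\tau M_j}e^{\tau^2M_i(\tau)}D_\tau^{-1}\to(I+pe_a^\top)\Big(I-\frac9{2w}e_ae_b^\top\Big).$$

The limit preserves $\operatorname{span}(e_a,p)$ and acts as the identity on the quotient. In the basis $e_a,p$, its restriction is

$$\begin{bmatrix}1&-9/2\\1&-7/2\end{bmatrix},$$

with eigenvalues $-2$ and $-1/2$. So $e^{\tau M_j}e^{\tau^2M_i(\tau)}$ is twisting for some $\tau>0$.

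Fix this $\tau$. The twisting property and the trace inequality survive small changes of the gains, so we may also assume that the modes generate $\mathfrak{gl}_n(\mathbb R)$. Lemma 6 completes the proof. ∎

### C. The design

It remains to satisfy condition (i) with few links. The same links must repair both matchings and make the pattern strongly connected.

**Lemma 7.** *Let $m\ge2$. For every pattern $E$, one can find in polynomial time a set $L_0$ of $\kappa(E)$ edges such that $E\cup L_0$ is well-connected.* ◇

**Proof:** *Choice of matchings.* Take a minimum actuator set and an in-matching that covers its complement. Augment the matching to a maximum one, which keeps covered states covered. Let $H_0$ be the set of uncovered states, and let $\beta$ be the number of source SCCs that miss $H_0$. The actuator set contains $H_0$ and a state from each of these SCCs. By minimality, $c_{\rm in}=|H_0|+\beta$. Define $J_0$ in the same way from a minimum sensor set.

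For a generic realization, the columns of $[A_1;\dots;A_m]$ outside $J_0$ span its column space. So in each $A_i$, the columns in $J_0$ are combinations of the others. Deleting all these columns from $[A_1,\dots,A_m]$ leaves the rows outside $H_0$ independent.

Hence there is an in-matching that covers exactly the states outside $H_0$ and has no tail in $J_0$. Symmetrically, there is an out-matching that covers exactly the states outside $J_0$ and has no head in $H_0$. Both can be found by bipartite matching. Call an out-slot *free* if this in-matching does not occupy it, and an in-slot *free* if this out-matching does not occupy it.

*Choice of endpoints.* Let $R$ be the set of states that have a free out-slot. It contains $J_0$. It also meets every sink SCC $N$, since at most $|N|$ of the $m|N|$ out-slots of $N$ are occupied.

We claim that $|R|\ge c_{\rm in}$. Let $n_0$, $n_1$ and $n_2$ count the states with, respectively, none, some but not all, and all of their out-slots occupied. Since $m\ge2$, we have $n-|H_0|\ge n_1+2n_2$, that is, $n_0\ge|H_0|+n_2$. Each source SCC that misses $H_0$ contains the tail of a matched edge, so $n_1+n_2\ge\beta$. Thus

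$$|R|=n_0+n_1\ge|H_0|+n_1+n_2\ge c_{\rm in}.$$

Take $J_0$ together with one state of $R$ from each sink SCC that misses $J_0$. These are $c_{\rm out}$ states, and by the claim we can extend them to a set $J\subseteq R$ of size $\kappa$. Symmetrically, there is a set $H\supseteq H_0$ of size $\kappa$ that meets every source SCC and whose states all have a free in-slot.

*Pairing.* We use the argument of Eswaran and Tarjan [20]. Every state is reachable from $H$ and reaches $J$. Choose a maximal family of pairs $(b_1,a_1),\dots,(b_r,a_r)\in H\times J$, with distinct $b_k$ and distinct $a_k$, such that $b_k$ reaches $a_k$. Add the arcs $a_k\to b_{k+1}$ cyclically. All these states now lie in one SCC $C$.

By maximality, every remaining state of $H$ reaches some $a_k$, and every remaining state of $J$ is reachable from some $b_k$. Join the remaining states of $J$ to those of $H$ by any bijection. Each new arc lies on a closed walk through $C$. Hence $H\cup J$ lies in one SCC, and the graph is strongly connected.

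*Choice of modes.* Consider an added arc $a\to b$. If $a\in J_0$, give it a mode $i$ for which the in-slot $(i,b)$ is free. Otherwise, give it a mode $i$ for which the out-slot $(i,a)$ is free. Let $L_0$ be the resulting set of edges.

The edges of $L_0$ have distinct tails and distinct heads. All of them occupy free out-slots, because every out-slot of $J_0$ is free. So those entering $H_0$ complete the in-matching to a perfect one. Those leaving $J_0$ occupy free in-slots, so they complete the out-matching. ∎

---

**ALGORITHM 1**

**Input:** A pattern $E$ with $m\ge2$ modes.

**Output:** A rapidly stabilizing pattern $L$.

**Step 1.** Compute $\mu(E)$ and a loop $f$ that minimizes $\kappa(E\cup\{f\})$.

**Step 2.** If $\mu(E)=n$, return the $n$ loops of mode 1.

**Step 3.** Apply Lemma 7 to $E\cup\{f\}$ to obtain $L_0$.

**Step 4.** Choose an edge $(j,a,b)\in E\cup L_0$ with $a\ne b$, and a mode $i\ne j$.

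**Step 5.** Return $L=\{f\}\cup L_0\cup\{(i,b,a)\}$.

---

**Theorem 3.** *Let $m\ge2$. Algorithm 1 runs in polynomial time and returns a rapidly stabilizing pattern with at most $\mu(E)+1\le\ell^*(E)+1$ links. In particular,*

$$\kappa(E)\le\mu(E)\le\ell^*(E)\le\mu(E)+1\le\kappa(E)+2 .$$

◇

**Proof:** Step 1 applies Lemma 1 a total of $2mn$ times, and Step 3 is polynomial by Lemma 7. The output of Step 2 is rapidly stabilizing and has $\mu(E)$ links.

If the algorithm continues past Step 2, then $n\ge2$, and the edge in Step 4 exists by strong connectivity. The output satisfies the three conditions of Theorem 2. It has at most $\kappa(E\cup\{f\})+2=\mu(E)+1$ links. Theorem 1 and (2) give the remaining inequalities. ∎

**Corollary 1.** *If $m\ge2$, $n\ge2$ and $E$ is well-connected, then $\ell^*(E)=2$, and two links suffice for rapid stabilization.* ◇

**Proof:** We have $\mu(E)=2$. Any loop, together with one link chosen as in Steps 4 and 5 with $L_0=\emptyset$, satisfies the conditions of Theorem 2. ∎

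**Remark 2.** For $m\ge2$, demanding every decay rate costs at most one link more than demanding stability. By Remark 1, dynamic or nonlinear controllers and state-dependent switching can save at most two links. ◇

### D. Sharpness

**Theorem 4.** *For every $m\ge2$, $k\ge1$ and $\delta\in\{0,1,2\}$, there is a pattern with $\kappa(E)=k$ and $\ell^*(E)=k+\delta$. In particular, suppose that $E$ consists of $k$ disjoint directed paths with at least three states each, every arc being present in one or more modes. Then $\ell^*(E)=\mu(E)+1=k+2$.* ◇

**Proof:** For $\delta=0$, take $k$ isolated states. For $\delta=1$, take $k-1$ isolated states and a cycle of length two. In both cases $\kappa=k$ and $\mu=n$, so $\ell^*=n$.

For the paths, $\kappa=k$ and $n\ge k+2$. By Theorem 3, it suffices to exclude a stabilizing $L$ with $|L|\le k+1$.

By Lemma 4(b), such an $L$ consists of a loop $f$ and $k$ links that join the last states of the paths bijectively to their first states. None of these $k$ links is a loop. They close the paths into disjoint rings, and by Lemma 4(a) there is only one ring. Number its states so that it reads $1\to2\to\dots\to n\to1$.

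Take any realization with positive parameters and any gains. No arc of the ring changes sign from one mode to another, since it is either a plant arc or a single link. After changing the signs of some coordinates, the arcs $a\to a+1$ with $a<n$ are nonnegative in all modes. The arc $n\to1$ is then either nonnegative in all modes or nonpositive in all modes. The diagonal entries vanish except at the state of $f$.

In the first case, Lemma 2 gives $\rho(\Phi)\ge1$ for every product.

In the second case we pass to second compounds, as in the theory of cyclic feedback systems [21]. Define $M_i^{[2]}$ on the basis $e_a\wedge e_b$, $a<b$, by

$$M_i^{[2]}(e_a\wedge e_b)=M_ie_a\wedge e_b+e_a\wedge M_ie_b .$$

The arcs $a\to a+1$ contribute nonnegative off-diagonal entries. So does the arc $n\to1$, because

$$[M_i]_{1n}\,e_a\wedge e_1=-[M_i]_{1n}\,e_1\wedge e_a .$$

Hence all $M_i^{[2]}$ are Metzler. As $n\ge3$, some pair $a<b$ avoids the state of $f$, and its diagonal entry is zero in every mode. Lemma 2, applied to the $M_i^{[2]}$, gives $\rho(\Phi)^2\ge\rho(\wedge^2\Phi)\ge1$ for every product.

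So no realization with positive parameters can be stabilized, and $L$ is not stabilizing. ∎

Finally, the cycle condition of [9] shows that neither a single mode nor averaging can give such bounds.

**Proposition 1.** *Let $E$ be one directed path through all $n$ states, so that $\kappa(E)=1$. If some convex combination of the closed-loop modes is Hurwitz, then $|L|\ge\log_2(n+1)$. In particular, $\ell^*(E)\ge\log_2(n+1)$ when $m=1$.* ◇

**Proof:** All coefficients of a Hurwitz polynomial are nonzero. So for each $r=1,\dots,n$, the digraph of the convex combination has a family of disjoint cycles covering exactly $r$ states. Such a family is a circulation. Since the path is a tree, the circulation is determined by its arcs outside the path, and these form a nonempty set. There are at most $|L|$ arcs outside the path, so $n\le2^{|L|}-1$. ∎

## V. Illustrative Example

Consider a chain of $n\ge3$ integrators whose coefficients switch between two modes:

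$$\dot x_1=u_1,\qquad\dot x_{a+1}=\theta_{a,\sigma(t)}\,x_a,\quad a=1,\dots,n-1 .$$

Here $\kappa=1$ and $\mu=2$. Algorithm 1 may choose the loop $(1,1,1)$, the link $(1,n,1)$ and the link $(2,2,1)$. The resulting feedback is

$$u_1=\begin{cases}k_1x_1+k_2x_n&\text{in mode 1},\\ k_3x_2&\text{in mode 2}.\end{cases}$$

By Theorem 2, for almost all $\theta$, these three gains and a periodic signal attain any prescribed decay rate. By Theorem 4, no pattern with two links is stabilizing, wherever the links are placed. For $n=1000$, a design based on a Hurwitz convex combination needs at least ten links by Proposition 1.

Few actuators need not mean few links. The four-state example of [3] has

$$E=\{(1,2,1),\ (2,2,3),\ (3,4,4)\}$$

and $c_{\rm in}=2$. It has three sink SCCs, and adding a loop does not change them, so $\ell^*=\mu=4$. The gap can grow linearly with $n$. For a complete binary out-tree with its left arcs in mode 1 and its right arcs in mode 2, we have $c_{\rm in}=1$, whereas $\ell^*\ge c_{\rm out}=(n+1)/2$.

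## VI. Conclusions and Further Research

For structured switched systems with at least two modes and unrestricted link placement, the structural minimum controllability problem and its dual determine the sparsest stabilizing feedback pattern to within two links. This margin cannot be reduced. A pattern within one link of the minimum can be computed in polynomial time, and it attains every decay rate for almost every realization.

Two questions remain open. We do not know whether one can decide in polynomial time between $\ell^*=\mu$ and $\ell^*=\mu+1$. Also, the algorithm computes only the pattern. For the gains and the switching signal we prove existence, using large gains and short dwell times, and we give no bounds on them or on the transient. It would be useful to know how many additional links are needed when these quantities are constrained.
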